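# Inspecting a renewal process with a dead zone: a staircase of minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counts of a renewal process are read up to time $T$, at times that may be chosen sequentially but must be at least $\Delta$ apart. The interarrival density lies in a Sobolev ball of order $s\ge1/2$ and sufficiently large radius. It is supported in a known interval $[\eta,B]$, where $\eta>0$ is the length of the dead zone. For fixed $\Delta$ and $T\to\infty$, we find the exact order of the minimax mean integrated squared error over all schedules and estimators. It is $T^{-2s/(2s+5)}$ if $\Delta\le\eta$. If $\Delta>\eta$, it is
$$(T\log T)^{-2s/(Q(2s+1)+4)},\qquad Q=\lceil\Delta/\eta\rceil+1 .$$
A schedule drawn in advance attains these rates, and in the second case the estimator does not need to know $s$. If the steps are instead confined to $[(1-\varepsilon)\eta,\eta]$, with $0<\varepsilon<1/2$, the displayed rate holds with $Q=\lceil1/\varepsilon\rceil$. Without a dead zone, no schedule with a fixed minimal spacing gives a polynomial rate.

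## 1. Introduction

### 1.1. Model and observations

Let $D_1,D_2,\dots$ be i.i.d. positive variables with density $\tau$, and set
$$T_i=T_0+D_1+\dots+D_i,\qquad R_t=\#\{i\ge0:\ T_i\le t\}.$$
The delay $T_0$ either equals $0$, or is independent of the $D_i$ with the stationary density $x\mapsto\mathbb P(D_1>x)/\mathbb E[D_1]$. All results hold in both cases. We assume that, for known numbers $0\le\eta<B<\infty$,
$$\tau\ \text{ vanishes outside }\ [\eta,B].\tag{A1}$$
Each jump is thus followed by a *dead zone* of length $\eta$.

The process is inspected at times $0=t_0<t_1<\cdots$. For fixed $0<\Delta\le\Delta'\le\infty$, these times must satisfy
$$\Delta\le t_{j+1}-t_j\le\Delta'.\tag{A2}$$
A *schedule* is a rule that gives $t_{j+1}$ as a measurable function of $R_{t_1},\dots,R_{t_j}$ and of an auxiliary variable $U$, which has a known law and is independent of $R$. The data are $U$ and the pairs $(t_j,R_{t_j})$ with $t_j\le T$. We ask how accurately $\tau$ can be estimated under the best schedule.

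### 1.2. Periodic observation scheme

Nonparametric estimation from continuously observed windows was studied by Vardi (1982); see also Gill & Keiding (2010). Comte & Duval (2018) obtained the rate $T^{-2s/(2s+1)}$ on Sobolev–Laguerre balls under continuous observation. They also considered periodic grids whose step tends to zero quickly. Vanishing steps are treated for renewal reward processes by Duval (2012).

For a fixed step $\Delta$, Comte & Duval introduce the condition $\Delta<\eta$ as a simplification. They model a recorded gap as a true gap plus two independent uniform errors, deconvolve, and conjecture a polynomial rate. They leave open both optimality and the removal of the condition. Since recorded gaps are multiples of $\Delta$, the convolution model can only be an approximation, and we do not use it.

Their condition is the source of our question. Does the comparison between $\Delta$ and $\eta$ mark a real change in what can be learned, even for an observer who is free to leave the grid?

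### 1.3. Irregular observation schemes

Irregular sampling has been used against aliasing since Shapiro & Silverman (1960). Srivastava & Sengupta (2010) showed that, under a minimal spacing, no sampling point process is alias-free for all spectra of a stationary process. We meet the same obstacle: short lags are never observed. A renewal process, however, allows one to recover short gaps from their sums.

Recovering a density from one convolution power is the grouped data problem of Meister (2007) and Duval & Kappus (2017). They extract a root of a characteristic function that is assumed not to vanish, and Meister shows that the root can be ambiguous otherwise. We allow zeros, and this ambiguity turns out to determine the rate. In our problem convolution powers are not the given data, so we must also prove that no other feature of the counts does better.

Observation schedules under dead time are also studied for photon detectors (Jorgensen & Johnson, 2026), with a finite-dimensional parameter as the target. We know of no earlier minimax result on the choice of inspection times for the interarrival density.

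### 1.4. Main results and organization of the paper

Consider a Sobolev ball of order $s\ge1/2$ and sufficiently large radius, under (A1) with $\eta>0$. Suppose that only the minimal spacing is imposed. Theorem 3 gives the following exact orders.

| Minimal spacing | Minimax risk |
|---|---|
| $0<\Delta\le\eta$ | $T^{-2s/(2s+5)}$ |
| $\eta<\Delta\le2\eta$ | $(T\log T)^{-2s/(6s+7)}$ |
| $2\eta<\Delta\le3\eta$ | $(T\log T)^{-2s/(8s+8)}$ |
| $(\kappa-1)\eta<\Delta\le\kappa\eta$, $\kappa\ge2$ | $(T\log T)^{-2s/((\kappa+1)(2s+1)+4)}$ |

The dead-zone condition is therefore the first of infinitely many thresholds. A second staircase appears when the steps must be nearly constant. The lower bounds cover all sequential schedules, while the upper bounds use a schedule drawn in advance.

Section 2 fixes the setting. Section 3 constructs the schedule and the estimators. Section 4 states the lower bound and the minimax rates. Section 5 lists what remains open, and Section 6 contains the proofs.

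## 2. Statistical context

### 2.1. Densities, lags and rates

Write $\mathcal Ff(\omega)=\int e^{i\omega x}f(x)\,dx$ and $\varphi=\mathcal F\tau$. The norms of $L^2(\mathbb R)$ and $L^2(I)$ are $\|\cdot\|$ and $\|\cdot\|_I$, and
$$|f|_s^2=\int(1+\omega^2)^s|\mathcal Ff(\omega)|^2d\omega .$$
Throughout, $s\ge1/2$. Let $\mathcal S$ be the set of densities satisfying (A1) and $|\tau|_s^2\le M$. The minimax risk is
$$\mathcal R_T=\inf_{\text{schedules}}\ \inf_{\widehat\tau}\ \sup_{\tau\in\mathcal S}\ \mathbb E\|\widehat\tau-\tau\|^2 .$$
Constants $c,C$ never depend on $T$, on $\tau\in\mathcal S$ or on the schedule. All bounds are stated for $T$ large enough.

The possible distances between inspection times form the closed set
$$\mathcal L=\{0\}\cup\bigcup_{j\ge1}[j\Delta,j\Delta'] .$$
If $\Delta'\ge2\Delta$, then $\mathcal L=\{0\}\cup[\Delta,\infty)$. If $\Delta<\Delta'<2\Delta$, then $\mathcal L$ contains $[k\Delta,\infty)$, where
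$$k=\lceil\Delta/(\Delta'-\Delta)\rceil,\tag{1}$$
and it misses the nonempty intervals $(j\Delta',(j+1)\Delta)$ for $0\le j<k$.

For an integer $\kappa\ge1$, define
$$
\begin{aligned}
Q&=1, & r_1(T)&=T^{-2s/(2s+5)} &&\text{if }\kappa=1,\\
Q&=\kappa+1,\quad & r_\kappa(T)&=(T\log T)^{-2s/(Q(2s+1)+4)} &&\text{if }\kappa\ge2 .
\end{aligned}
$$

### 2.2. Useful bounds

The first tool is a version of the Gelfond–Mahler inequality. Its proof uses the geometric mean, as in Mahler (1960).

**Lemma 1.** *If $P_1,\dots,P_\kappa$ are complex polynomials of degree less than $N$, and $I$ is a compact interval, then*
$$\prod_{j=1}^\kappa\sup_I|P_j|\le9^{\kappa(N-1)}|I|^{-1/2}\Big\|\prod_{j=1}^\kappa P_j\Big\|_I .$$

We use two other classical inequalities. The Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives, for an interval $J$ of length between $w$ and $2w$,
$$\|f\|_{C^m(J)}^2\le C(m,w)\,\|f\|_{L^1(J)}\|f\|_{C^{2m+1}(J)}.\tag{2}$$
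Next, let $\mathfrak q$ be a positive definite quadratic form on $\mathbb R^n$, $\mathfrak l$ a real affine function, and $a\in C_c^\infty(\mathbb R^n)$. Parseval's identity and the Fresnel integral give, for $W>0$,
$$\Big|\int e^{i(W\mathfrak q+\mathfrak l)}a\Big|\le C(\mathfrak q)\,W^{-n/2}\|\mathcal Fa\|_{L^1}.\tag{3}$$

## 3. Estimation under a randomized schedule

In this section $\eta>0$, and $\kappa\ge1$ is an integer such that
$$[\kappa\eta,\infty)\subset\mathcal L.\tag{A3}$$

### 3.1. The schedule and the convolution powers

Put $L=QB+1$ and $n=\lfloor T/L\rfloor-3$. Draw independently fair Bernoulli variables $\xi_1,\dots,\xi_{n+2}$ and, for $1\le i\le n$, variables $a_i$ uniform on $[iL,(i+1)L]$ and $b_i$ uniform on $[\kappa\eta,L]$. Set
$$e_i=\xi_i(1-\xi_{i+1})(1-\xi_{i+2}).$$
We inspect at $T$, and at $a_i$ and $a_i+b_i$ whenever $e_i=1$.

Two indices with $e_i=1$ differ by at least $3$. These inspection times, together with $0$, are therefore at least $\kappa\eta$ apart. By (A3), each interval between them can be cut into equal steps satisfying (A2). This defines the schedule.

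For a complex function $y\in C^2([0,L])$ with $y(L)=y'(L)=0$, let
$$\widehat M_q(y)=\frac{8L(L-\kappa\eta)}{R_T}\sum_{i=1}^ne_i\,y''(b_i)\,(R_{a_i+b_i}-R_{a_i}-q)_+ .$$
This is an empirical, integrated form of the Palm–Khinchin equations (Daley & Vere-Jones, 2003, Section 3.4).

**Proposition 1.** *Assume (A1) with $\eta>0$, and (A3). For $q\in\{\kappa,Q\}$ and $r\ge2$,*
$$\mathbb E\Big|\widehat M_q(y)-\int y\,\tau^{*q}\Big|^2\le\frac{C\|y''\|_{[0,L]}^2}{T},\qquad
\mathbb E\Big|\widehat M_q(y)-\int y\,\tau^{*q}\Big|^r\le\frac{C_r\|y''\|_\infty^r}{T^{r/2}} .$$

Fix a real $\beta\in C^2([0,L])$ equal to $1$ on $[0,L-1]$, with $\beta(L)=\beta'(L)=0$. We estimate $\varphi(\omega)^q$ by
$$\widehat\psi_q(\omega)=\widehat M_q\big(x\mapsto\beta(x)e^{i\omega x}\big).$$

### 3.2. Estimators and upper risk bound

If $\kappa=1$, define $\widehat\tau$ by $\mathcal F\widehat\tau=\widehat\psi_1\mathbf 1_{[-\Omega,\Omega]}$, with $\Omega=T^{1/(2s+5)}$.

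If $\kappa\ge2$, we work on frequency windows of logarithmic length. Set
$$\gamma=\frac1{16\kappa Q},\qquad N=\lceil\gamma\log T\rceil,\qquad W=\frac{2N}{B}e^{-1-1/\gamma}.$$
The windows are the intervals $I=[jW,(j+1)W]$, for integers $j$ with $0\le jW<T^{1/8}$. For each window, put
$$\delta_I=(\sup I)^2/\sqrt T,\qquad\lambda_I=W^{1-1/Q}\delta_I^{2/Q},$$
and proceed in three steps, choosing minimizers measurably.

1. Let $P_I$ minimize $\|\widehat\psi_\kappa-P^\kappa\|_I$ over complex polynomials of degree less than $N$ with $\sup_I|P|\le2$.
2. Let $\zeta_I$ minimize $\|\widehat\psi_Q-(\zeta P_I)^Q\|_I$ over the $\kappa$-th roots of unity $\zeta$.
3. On $I$, set $\widehat\varphi=\zeta_IP_I$ if $\|P_I\|_I^2\ge4\lambda_I$, and $\widehat\varphi=0$ otherwise.

Put $\widehat\varphi=0$ beyond the last window, extend it by $\widehat\varphi(-\omega)=\overline{\widehat\varphi(\omega)}$, and define $\widehat\tau$ by $\mathcal F\widehat\tau=\widehat\varphi$. The third step is a block thresholding rule (compare Cai, 1999).

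**Theorem 1.** *Assume $\eta>0$ and (A3). Under the schedule of Section 3.1, for all $s\ge1/2$ and $M>0$,*
$$\sup_{\tau\in\mathcal S}\mathbb E\|\widehat\tau-\tau\|^2\le C\,r_\kappa(T).$$
*If $\kappa\ge2$, neither the schedule nor the estimator depends on $s$ or $M$.*

## 4. Optimality among sequential schedules

### 4.1. Lower risk bound

The counterpart of (A3) is the following condition, which is automatic for $\kappa=1$:
$$\text{there is }x_0\in(\eta,B)\text{ such that }qx_0\notin\mathcal L\text{ for all integers }1\le q<\kappa.\tag{A4}$$

**Theorem 2.** *Let $s\ge1/2$ and $0\le\eta<B$. There is $M_0=M_0(s,\eta,B)$ such that, if $M>M_0$ and (A4) holds, then*
$$\mathcal R_T\ge c\,r_\kappa(T).$$

### 4.2. Minimax rates

**Theorem 3.** *Let $s\ge1/2$, $0<\eta<B$ and $M>M_0$. Then $\mathcal R_T\asymp r_\kappa(T)$ in each of the following cases.*

*(i) $2\Delta\le\Delta'\le\infty$ and $\kappa=\lceil\Delta/\eta\rceil$.*

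*(ii) $\Delta<\Delta'<2\Delta$, $\ d\Delta\le\eta\le d\Delta'<B$ for some integer $d\ge1$, and $\kappa=\lceil k/d\rceil$ with $k$ given by (1).*

For steps in $[(1-\varepsilon)\eta,\eta]$ with $0<\varepsilon<1/2$, part (ii) applies with $d=1$ and gives $Q=\lceil1/\varepsilon\rceil$. Almost surely no inspection interval then contains two jumps, and yet the exponent tends to zero with $\varepsilon$. Both staircases have a degenerate limit.

**Corollary 1.** *Let $s\ge1/2$ and $M>M_0$. If $\eta=0$, or if $\Delta'=\Delta$, then $T^a\mathcal R_T\to\infty$ for every $a>0$.*

### 4.3. Some remarks

The following informal picture guides the proofs. A fast oscillation of $\tau$ near $x_0$ affects the counts only if a run of gaps close to $x_0$ can lead from one inspection time to another. Each end of the run costs one integration. This explains the $4$ in the exponents, and why $r_1$ is the rate of a deconvolution problem of degree two (Fan, 1991).

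Under (A4), such a run needs at least $\kappa$ gaps. Runs of length $\kappa\ge2$ do not notice when the oscillation is multiplied by a $\kappa$-th root of unity. Hence runs of length $\kappa+1$ are needed, and the value $Q=2$ never occurs.

Finally, $\varphi$ is entire, so the root of unity cannot switch within a window of length $c\log T$ on which $\varphi$ is not negligible. A whole window then contributes to a single finite decision. This is why the logarithm improves the rate.

## 5. Concluding remarks

Under a fixed minimal spacing, polynomial rates on our classes are possible exactly when there is a dead zone. In the cases of Theorem 3, reacting to past counts can improve the risk by at most a constant factor.

Some questions remain. If $\Delta<\Delta'<2\Delta$ and the conditions of Theorem 3(ii) fail, Theorems 1 and 2 still give polynomial bounds, but their exponents need not agree. The upper bounds use a known bounded support, and adaptation to $s$ is proved only for $\kappa\ge2$. The constants in Section 3.2 were chosen for the proof, and we make no claim about moderate values of $T$.

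## 6. Main proofs

### 6.1. Proof of Lemma 1

By an affine change of variable, take $I=[-1,1]$. The geometric mean $G(P)=\exp(\frac12\int_I\log|P|)$ is multiplicative, and Jensen's inequality gives $G(P)\le|I|^{-1/2}\|P\|_I$. After factorization, it suffices to show that $\sup_{x\in I}|x-z|\le9\,G(\cdot-z)$ for $z\in\mathbb C$.

If $|z|\le2$, the supremum is at most $3$, and $G(\cdot-z)\ge\exp\int_0^1\log x\,dx=1/e$. If $|z|>2$, the ratio is at most $(|z|+1)/(|z|-1)\le3$. ∎

### 6.2. Proof of Proposition 1

Let $Y=R_T\widehat M_q(y)$. Given the process $R$, its summands split into three groups of independent variables, according to $i$ modulo $3$. Every count in the sum is at most $L/\eta+1$. Adding variances within each group, and using the Marcinkiewicz–Zygmund inequality for higher moments, we get
$$\mathbb E\big|Y-\mathbb E[Y|R]\big|^2\le CT\|y''\|^2_{[0,L]},\qquad\mathbb E\big|Y-\mathbb E[Y|R]\big|^r\le C_rT^{r/2}\|y''\|_\infty^r .$$
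Since $\mathbb E[e_i]=1/8$ and $(R_{a+b}-R_a-q)_+=\sum_{i\ge0}\mathbf 1\{a<T_i,\ T_{i+q}\le a+b\}$,
$$\mathbb E[Y|R]=\sum_{i\ge0}\int_{\kappa\eta}^Ly''(b)\int_L^{(n+1)L}\mathbf 1\{T_{i+q}-b\le a<T_i\}\,da\,db .$$

Put $S_i=T_{i+q}-T_i\in[\kappa\eta,L-1]$. If $2L\le T_i\le(n+1)L$, the $i$-th term equals
$$\int_{\kappa\eta}^Ly''(b)(b-S_i)_+\,db=y(S_i).$$
If $T_i>T$, it vanishes. The number of remaining indices is bounded, and each contributes at most $L\|y''\|_{L^1}$. As $\|y\|_\infty\le L\|y''\|_{L^1}$, we obtain
$$\mathbb E[Y|R]-R_T\int y\,\tau^{*q}=\sum_{i=0}^{R_T-1}\big(y(S_i)-\mathbb E[y(S_i)]\big)+O(\|y''\|_{L^1}).$$

Split the last sum according to $i$ modulo $q$. Each part is a partial sum of centered i.i.d. variables, and $R_T\le T/\eta+1$. By Doob's maximal inequality and the Marcinkiewicz–Zygmund inequality, its $L^r$ norm is at most $C_r\sqrt T\|y\|_\infty$. Dividing by $R_T\ge\lfloor T/B\rfloor$ gives both bounds. ∎

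### 6.3. Proof of Theorem 1

Write $Z_q=\widehat\psi_q-\varphi^q$. Proposition 1 gives
$$\mathbb E|Z_q(\omega)|^r\le C_r(1+|\omega|)^{2r}T^{-r/2}.\tag{4}$$
If $\kappa=1$, the risk is therefore at most $C(\Omega^5/T+M\Omega^{-2s})$, which has order $r_1(T)$.

Now let $\kappa\ge2$. Fix a window $I$ and write $\delta=\delta_I$, $\lambda=\lambda_I$. For large $T$, we have $W\ge1$ and $T^{-1/2}\le\delta\le4T^{-1/4}$. For deterministic $f\in L^2(I)$, apply Proposition 1 to $y(x)=\beta(x)\int_Ie^{i\omega x}\overline{f(\omega)}\,d\omega$. Plancherel's identity yields
$$\mathbb E|\langle Z_q,f\rangle_I|^2\le C\delta^2\|f\|_I^2.\tag{5}$$
We shall prove that
$$\mathbb E\|\widehat\varphi-\varphi\|_I^2\le C\min(\|\varphi\|_I^2,\lambda)+CWT^{-2}.\tag{6}$$

Let $E$ be the event that $\|Z_q\|_I\le T^\gamma\delta$ for both $q=\kappa$ and $q=Q$. By (4) with large $r$, $\mathbb P(E^c)\le CT^{-2}$. The loss on $I$ never exceeds $9W$, so it remains to work on $E$.

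*Step 1: recovery up to a root of unity.* Let $P_0$ be the Taylor polynomial of degree $N-1$ of $\varphi$ at the center of $I$. Since $|\varphi^{(N)}|\le B^N$,
$$\sup_I|P_0-\varphi|\le\Big(\frac{eBW}{2N}\Big)^N\le\frac1T .$$
Thus $P_0$ is a competitor in the definition of $P_I$. On $E$,
$$\|P_I^\kappa-P_0^\kappa\|_I\le2\|\widehat\psi_\kappa-P_0^\kappa\|_I\le3T^\gamma\delta .$$
Apply Lemma 1 to $P_I^\kappa-P_0^\kappa=\prod_{\zeta^\kappa=1}(P_I-\zeta P_0)$, and note that $9^{N-1}\le T^{2.2\gamma}$. Some multiple $P$ of $P_I$ by a $\kappa$-th root of unity then satisfies
$$\sup_I|P-\varphi|\le T^{3\gamma}\delta^{1/\kappa}\le CT^{-\gamma}\delta^{1/Q}\le W^{-2}\delta^{1/Q}.\tag{7}$$
The middle inequality uses $\delta^{1/(\kappa Q)}\le CT^{-4\gamma}$. In particular, $\|P-\varphi\|_I^2\le\lambda$. Moreover $\zeta_IP_I=\widehat\zeta P$, where $\widehat\zeta$ minimizes $\|\widehat\psi_Q-\zeta P^Q\|_I$, because $\zeta^Q=\zeta$ for these roots.

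If $\|\varphi\|_I^2<\lambda$, then $\|P_I\|_I^2<4\lambda$ on $E$. The window is discarded and (6) follows.

*Step 2: choice of the root.* Suppose that $\|\varphi\|_I^2\ge\lambda$. On $E$, the loss is at most $9\lambda$ if the window is discarded, and at most $\lambda$ if it is kept and $\widehat\zeta=1$. In the remaining case it is at most $9\|\varphi\|_I^2$.

Put $\Gamma=\|\varphi^Q\|_I$. Hölder's inequality gives
$$\|\varphi\|_I^2\le W^{1-1/Q}\Gamma^{2/Q},\tag{8}$$
so $\Gamma\ge\delta$. By (7), $\|P-\varphi\|_{L^{2Q}(I)}\le W^{-1}\|\varphi\|_{L^{2Q}(I)}$. The binomial formula and Hölder's inequality then give $\|P^Q-\varphi^Q\|_I\le C\Gamma/W$.

If $\widehat\zeta\ne1$, comparing the criterion at $\widehat\zeta$ and at $1$ shows that
$$|1-\widehat\zeta|\,\|P^Q\|_I^2\le2\,|\langle\widehat\psi_Q-P^Q,P^Q\rangle_I| .$$
Replace $P^Q$ by $\varphi^Q$ and absorb the term $C\Gamma^2/W$ into the left side. This gives
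$$\Gamma\le C\Big(\frac{|\langle Z_Q,\varphi^Q\rangle_I|}{\Gamma}+\frac{\|Z_Q\|_I}{W}\Big).$$
By (4) and (5), the right side has second moment at most $C\delta^2$. Hence $\mathbb P(E,\widehat\zeta\ne1)\le C\delta^2/\Gamma^2$. By (8), this event contributes at most $C\lambda(\delta/\Gamma)^{2-2/Q}\le C\lambda$ to the risk. This proves (6).

*Step 3: summation.* Let $\Omega=(T\log T)^{1/(Q(2s+1)+4)}$. Since $Q(2s+1)+4\ge10$, we have $\Omega\le T^{1/8}$. Use the bound $\lambda_I$ for the windows meeting $[0,\Omega]$, and the bound $\|\varphi\|_I^2$ for the others. Then
$$\mathbb E\|\widehat\tau-\tau\|^2\le C\Omega\Big(\frac{\Omega^4}{TW}\Big)^{1/Q}+CM\Omega^{-2s}+\frac CT\le C\,r_\kappa(T).\qquad∎$$

### 6.4. Proof of Theorem 2

The auxiliary notation of Section 3 is not used below. If $\Delta'>2\Delta$, every step can be cut into steps of length in $[\Delta,2\Delta]$. This adds data and leaves $\mathcal L$ unchanged, so we assume $\Delta'\le2\Delta$.

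#### 6.4.1. The hypotheses and two lemmas

Fix a $C^\infty$ density $\chi$ with compact support in $(\eta/2,B/2)$, and put $M_0=|\chi*\chi|_s^2$. By (A4), we can choose $0<w\le\Delta$ such that
$$[x_0-4w,x_0+4w]\subset(\eta,B),\qquad\operatorname{dist}(qx_0,\mathcal L)>(2Q+1)w\quad(1\le q<\kappa).\tag{9}$$
Let $X=[x_0-w,x_0+w]$. Let $g$ be a $C^\infty$ density supported in $[x_0-4w,x_0+4w]$, with $g\ge g_0>0$ on $[x_0-3w,x_0+3w]$. We write $d_H$ for the Hamming distance, and call two binary vectors *neighbors* if their distance is $1$.

**Lemma 2.** *There are an integer $m\ge1$ independent of $T$, an integer $\nu\ge1$, and real smooth functions $h_\theta$, $\theta\in\{0,1\}^\nu$, supported in $X$ and of integral zero, with the following properties.*

*(a) $|h_\theta|\le g/2$ and $|h_\theta|_s\le C$.*

*(b) $\|h_\theta-h_{\theta'}\|^2\ge c\,r_\kappa(T)\,d_H(\theta,\theta')/\nu$.*

*(c) $\|\mathcal Fh_\theta\|_\infty\le CA$, and the compactly supported primitive $H_\theta$ of $h_\theta$ satisfies $\|H_\theta\|\le CA\Omega^{-1/2}$. Here $A$ and $\Omega$ are positive numbers with $A\to0$ and $A^{Q+1}/\Omega\le T^{-1/2}$.*

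*(d) $|\int h_\theta f|\le CT^{-1}\|f\|_{C^m(X)}$ for all $f\in C^m(X)$.*

*(e) For neighbors $\theta,\theta'$, we have $h_\theta^{*Q}-h_{\theta'}^{*Q}=V''+O(1/T)$, where $V$ is smooth, compactly supported and $\|V\|_\infty\le CT^{-1/2}$. If $\kappa\ge2$, we also have $h_\theta^{*\kappa}-h_{\theta'}^{*\kappa}=O(1/T)$. The remainders are uniform on $\mathbb R$.*

A *cell* of a grid $(t_j)$ is an interval $(t_j,t_{j+1}]$. Let $\ell\ge1$, and let $I_0,\dots,I_\ell$ be cells, not necessarily distinct, of one grid satisfying (A2). Define
$$\Lambda(h;f,\tilde f)=\int_{I_0\times\dots\times I_\ell}f(y_0)\prod_{i=1}^\ell h(y_i-y_{i-1})\,\tilde f(y_\ell)\,dy .$$

**Lemma 3.** *Let $f,\tilde f$ have norm at most $1$ in $C^{2m+1}(\mathbb R)$. For neighbors $\theta,\theta'$, and uniformly in the cells,*
$$|\Lambda(h_\theta;f,\tilde f)-\Lambda(h_{\theta'};f,\tilde f)|\le C^\ell\,T^{-1/2}\,\Lambda(g;|f|,|\tilde f|)^{1/2}.$$

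The lemmas are proved in Sections 6.4.3 and 6.4.4. Our hypotheses are
$$\tau_\theta=(1-p)\,\chi*\chi+p\,(g+h_\theta),$$
where $p\le1/2$ is a small positive constant. Neither lemma involves $p$. By (a) and $M>M_0$, all the $\tau_\theta$ belong to $\mathcal S$ when $p$ is small.

#### 6.4.2. Neighbors cannot be distinguished

We show that the Hellinger affinity between the laws of the data under two neighbors is bounded below, uniformly in the schedule. We may condition on $U$ and treat the rule as deterministic.

*Cells of successive jumps.* Suppose that the cells containing $T_0,\dots,T_{i-1}$ are known, a jump at time $0$ being assigned the cell $\{0\}$. Run the schedule as though no further jump occurred. The resulting grid depends only on the known cells. It agrees with the true grid up to and including the first inspection at or after $T_i$. So the cell of $T_i$ is the cell of this grid that contains $T_i$. By induction, each feasible sequence of cells occurs exactly when the jump times lie in the product of those cells.

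*A more informative experiment.* We use a splitting construction in the spirit of Nummelin (1978). With probability $p$, draw $D_i$ from $g+h_\theta$. Otherwise draw it as $Y_i+Y_i'$, with independent terms of density $\chi$, and call $T_{i-1}+Y_i$ a *marker*.

The first record consists of the first marker and all earlier jump times. Each later record starts from a marker $z$. It consists of the next marker $z'$, the number $r+1$ of jumps between $z$ and $z'$, and their cells $I_0,\dots,I_r$. The distance between markers is bounded below, so the data are a function of the first $\lceil CT\rceil$ records. It suffices to bound the affinity for these records.

The ratio $\tau_\theta/\tau_{\theta'}$ lies in $[1/3,3]$ on the common support. Hence the two laws of $T_0$ have likelihood ratio in $[1/9,9]$, and affinity at least $1/3$. Restricting to the event that $D_1$ contains a marker shows that the first record has affinity at least $(1-p)/3$.

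Given the earlier records, a later record has density $(1-p)p^r\Phi_\theta$ on the feasible values of $(r,I_0,\dots,I_r,z')$, where
$$\Phi_\theta=\int_{I_0\times\dots\times I_r}\chi(y_0-z)\prod_{i=1}^r(g+h_\theta)(y_i-y_{i-1})\,\chi(z'-y_r)\,dy .$$
Let $\Phi$ be the same integral with $h_\theta$ replaced by $0$. By (a), $2^{-r}\Phi\le\Phi_\theta\le2^r\Phi$. For $r=0$, the density does not depend on $\theta$.

*Comparison of the densities.* Let $r\ge1$, and expand the product into $2^r$ terms. In each term, change $\theta$ to $\theta'$ in one maximal run of consecutive $h$-factors at a time. This writes $\Phi_\theta-\Phi_{\theta'}$ as a sum of at most $r2^r$ differences of the type in Lemma 3.

In each difference, $f$ is either $\chi(\cdot-z)$ or the convolution of $g$ with a function of $L^1$ norm at most $1$. The same holds for $\tilde f$ after reflection. Their $C^{2m+1}$ norms are therefore bounded by a constant. Since $|h_\theta|,|h_{\theta'}|\le g$, we also have $\Lambda(g;|f|,|\tilde f|)\le\Phi$. Lemma 3 gives $|\Phi_\theta-\Phi_{\theta'}|\le C^r(\Phi/T)^{1/2}$, whence
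$$\big(\sqrt{\Phi_\theta}-\sqrt{\Phi_{\theta'}}\big)^2\le C^rT^{-1}\mathbf 1\{\Phi>0\}.$$

On $\{\Phi>0\}$, each cell has at most $(\Delta'+B)/\Delta+2$ possible values given its predecessors. Also, $z'$ ranges over an interval of length at most $\Delta'+B$. The conditional squared Hellinger distance of one record is thus at most
$$T^{-1}\sum_{r\ge1}(C_0p)^r,$$
with $C_0$ independent of $p$ and of the past. Taking $p\le1/(2C_0)$ makes this at most $1/T$.

Integrating out the records from last to first, we find that their joint affinity is at least
$$\frac{1-p}{3}\Big(1-\frac1{2T}\Big)^{\lceil CT\rceil}\ge c>0 .$$
By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), a uniform lower bound on the affinity of neighbors implies $\max_\theta\mathbb E_\theta\, d_H(\widehat\theta,\theta)\ge c\nu$ for every estimator $\widehat\theta$. Given $\widehat\tau$, let $\tau_{\widehat\theta}$ be a nearest hypothesis in $L^2$. Then (b) gives
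$$\max_\theta\mathbb E_\theta\|\widehat\tau-\tau_\theta\|^2\ge\frac{p^2}4\max_\theta\mathbb E_\theta\|h_{\widehat\theta}-h_\theta\|^2\ge c\,r_\kappa(T).\qquad∎$$

#### 6.4.3. Proof of Lemma 2

*Construction.* If $\kappa=1$, set $W=\lceil s\rceil+2$ and $\zeta=-1$. If $\kappa\ge2$, set $W=\lceil\log T\rceil$ and $\zeta=e^{2\pi i/\kappa}$. In both cases $\zeta^Q=\zeta$. For a small constant $\alpha\in(0,1]$, put
$$\Omega=(TW)^{1/(Q(2s+1)+4)},\qquad A=\alpha\,\Omega^{-s-1/2}.$$
Since $s\ge1/2$,
$$A\Omega\le\alpha,\qquad A^Q\sqrt W\,\Omega^{-2}\le T^{-1/2},\qquad\Omega^{-2s}\asymp r_\kappa(T).\tag{10}$$
In particular, $A^{Q+1}/\Omega\le T^{-1/2}$.

We use a cutoff of Ehrenpreis type (see Hörmander, 1990, Sections 1.3–1.4). Take a fixed $C^\infty$ density supported in $[x_0-w/2,x_0+w/2]$, and convolve it with $W+2$ uniform densities on centered intervals of length $w/(W+2)$. The resulting density $\rho$ is supported in $X$. Each derivative of fixed order is bounded uniformly in $W$, and $\|\rho^{(n)}\|_\infty\le C(CW)^n$ for $n\le W+2$. Define
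$$v(x)=A\sqrt W\,\rho(x)\,e^{iWx^2}.$$

Cauchy's estimate bounds the $n$-th derivative of $e^{iWx^2}$ on $X$ by $n!\,e^{(2B+1)W}$. Leibniz's formula then gives $\|v^{(W+2)}\|_{L^1}\le A(C_1W)^{W+2}$ for a constant $C_1$. Together with (3), this yields
$$|\mathcal Fv(\xi)|\le CA\min\{1,(C_1W/|\xi|)^{W+2}\}.\tag{11}$$
We also have
$$\|v^{*Q}\|_\infty\le CA^Q\sqrt W.\tag{12}$$
This is immediate for $Q=1$. For $Q>1$, apply (3) on $\mathbb R^{Q-1}$ with $\mathfrak q(y)=\sum y_i^2+(\sum y_i)^2$. The amplitude $\rho(x-\sum y_i)\prod\rho(y_i)$ is supported in $X^{Q-1}$, and its derivatives of each fixed order are uniformly bounded.

Let $K\ge eC_1$ be a large constant. Put $\nu=\lfloor\Omega/(2KW)\rfloor$ and, for $1\le j\le\nu$,
$$\omega_j=\Omega+2KWj,\qquad u_j(x)=-\omega_j^{-2}\big(v(x)e^{-i\omega_jx}\big)''.$$
Set $u_{-j}=\overline{u_j}$, $\omega_{-j}=-\omega_j$ and $\theta_{-j}=-\theta_j$, and define
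$$h_\theta=\sum_{1\le|j|\le\nu}\zeta^{\theta_j}u_j .$$
This function is real, is supported in $X$, and has integral zero.

*Fourier estimates.* For $j>0$, $\mathcal Fu_j(\omega)=(\omega/\omega_j)^2\mathcal Fv(\omega-\omega_j)$. By (11), for all $j$,
$$|\mathcal Fu_j(\omega)|\le CA\min\{1,(C_1W/|\omega-\omega_j|)^W\}.$$
Let $\epsilon=(C_1/K)^W$, and let $j(\omega)$ be the index of an $\omega_j$ nearest to $\omega$. The $\omega_j$ are at least $2KW$ apart and lie in $[-2\Omega,2\Omega]$. Summing the last bound gives
$$\sum_{j\ne j(\omega)}|\mathcal Fu_j(\omega)|\le CA\epsilon\quad(\omega\in\mathbb R),\qquad\sum_j|\mathcal Fu_j(\omega)|\le CA\epsilon\Big(\frac\Omega{|\omega|}\Big)^W\quad(|\omega|\ge4\Omega),\tag{13}$$
with $C$ independent of $K$. The second bound uses $\nu(2C_1W/\Omega)^W\le\epsilon$. Summing (11) in the same way, and keeping the factor $(\omega/\omega_j)^2$, we also get
$$|\mathcal Fh_\theta(\omega)|\le CA\min(1,\omega^2/\Omega^2).\tag{14}$$

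*Properties (a) and (c).* Property (c) follows from (14) and Plancherel's identity. By (13) and (14),
$$|h_\theta|_s^2\le CA^2\Omega^{2s+1}\le C,\qquad\|h_\theta\|_\infty\le CA\Omega\le C\alpha .$$
Choosing $\alpha$ so that $C\alpha\le g_0/2$ gives (a).

*Property (b).* The bands $B_j=(\omega_j-KW,\omega_j+KW)$ are disjoint. We have $\|v\|^2\ge A^2W/(2w)$, and (11) gives
$$\int_{|\xi|\ge KW}|\mathcal Fv|^2\le CA^2WK\epsilon^2.$$
If $\theta_j\ne\theta_j'$, it follows from (13) that
$$\|\mathcal F(h_\theta-h_{\theta'})\|_{B_j}^2\ge A^2W(c-CK\epsilon^2),$$
with $c,C$ independent of $K$. Since $K\epsilon^2\le K(C_1/K)^4$, we can fix $K$ so that the last factor is at least $c/2$. Summing over the bands proves (b), because $A^2W\asymp r_\kappa(T)/\nu$.

*Property (d).* For fixed $m\ge2$, integrating by parts $m$ times gives
$$\Big|\int u_jf\Big|\le C_mAW^m\Omega^{-m}\|f\|_{C^m(X)}.$$
There are at most $2\Omega$ indices, and $\Omega$ grows at least like a power of $T$. A large enough $m$ therefore gives (d).

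*Property (e).* Let $\kappa\ge2$, so that $\epsilon\le1/T$, and let $q\in\{\kappa,Q\}$. By (13), the function
$$(\mathcal Fh_\theta)^q-\sum_j\zeta^{q\theta_j}(\mathcal Fu_j)^q$$
has $L^1$ norm at most $CA^q\Omega\epsilon\le C/T$. Hence, uniformly on $\mathbb R$,
$$h_\theta^{*q}=\sum_j\zeta^{q\theta_j}u_j^{*q}+O(1/T).$$
For $q=\kappa$ the sum does not depend on $\theta$, which proves the second assertion. For $\kappa=q=1$, the same identity holds without remainder.

In both cases, if $\theta_j=1$ and $\theta_j'=0$ is the only difference between the neighbors, then
$$h_\theta^{*Q}-h_{\theta'}^{*Q}=2\operatorname{Re}\big[(\zeta-1)u_j^{*Q}\big]+O(1/T).$$
Now $u_j^{*Q}=V_j''$, where
$$V_j(x)=(-\omega_j^{-2})^Q\big(v^{*Q}(x)e^{-i\omega_jx}\big)^{(2Q-2)}.$$
The derivatives of $v^{*Q}$ up to order $2Q-2$ are bounded by $CA^QW^{C}$. By (12) and (10),
$$\|V_j\|_\infty\le C\Omega^{-2}A^Q\big(\sqrt W+W^C/\Omega\big)\le CT^{-1/2}.\qquad∎$$

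#### 6.4.4. Proof of Lemma 3

*Localization.* Take a smooth partition of unity on $\mathbb R$, made of translates of one function supported in an interval of length $w$. Only a bounded number of its members meet $I_0$ or $I_\ell$. It is enough to bound the contribution of one pair $\pi,\tilde\pi$. Put
$$F=\pi f\mathbf 1_{I_0},\qquad\tilde F=\tilde\pi\tilde f\mathbf 1_{I_\ell}.$$
The contribution vanishes unless there is a point $y^*\in I_0\times\dots\times I_\ell$ with $y_0^*\in\operatorname{supp}\pi$, $y_\ell^*\in\operatorname{supp}\tilde\pi$, and all increments $y_i^*-y_{i-1}^*$ in $X$. Fix such a point.

Let $J_i=I_i\cap[y_i^*-w,y_i^*+w]$. Its length lies between $w$ and $2w$, because $|I_i|\ge\Delta\ge w$. On $J_0\times\dots\times J_\ell$, all increments lie in $[x_0-3w,x_0+3w]$. Therefore
$$\Lambda(g;|f|,|\tilde f|)\ge g_0^\ell\, w^{\ell-1}\|f\|_{L^1(J_0)}\|\tilde f\|_{L^1(J_\ell)}.$$
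By (2),
$$\mathcal N:=\|f\|_{C^m(J_0)}\|\tilde f\|_{C^m(J_\ell)}\le C^\ell\Lambda(g;|f|,|\tilde f|)^{1/2}.$$
It remains to prove that
$$|\Lambda(h_\theta;F,\tilde F)-\Lambda(h_{\theta'};F,\tilde F)|\le CT^{-1/2}\mathcal N.\tag{15}$$
The function $F$ vanishes outside $J_0$. Its $L^1$ norm and its total variation $\operatorname{TV}(F)$ on $\mathbb R$ are at most $C\|f\|_{C^m(J_0)}$. The same holds for $\tilde F$ with $\tilde f$ and $J_\ell$.

*Long runs: $\ell>Q$.* Since $h_\theta*F=H_\theta*dF$, property (c) gives $\|h_\theta*F\|\le CA\Omega^{-1/2}\operatorname{TV}(F)$. The same bound applies at the other end of the run. Each of the other $\ell-2$ convolutions has norm at most $CA\le1$ on $L^2$, and multiplication by an indicator has norm at most $1$. Thus
$$|\Lambda(h_\theta;F,\tilde F)|\le CA^2\Omega^{-1}(CA)^{\ell-2}\mathcal N\le CA^{Q+1}\Omega^{-1}\mathcal N\le CT^{-1/2}\mathcal N .$$
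The same bound holds for $\theta'$, and (15) follows.

*Short runs: $\ell\le Q$.* If $F(y_0)\ne0$ and the first $i$ increments lie in $X$, then $y_i$ belongs to
$$K_i=[\,y_0^*+ix_0-(i+1)w,\ \ y_0^*+ix_0+(i+1)w\,].$$
Say that the index $i$ is *cut* if $K_i$ contains an endpoint of $I_i$. If $i$ is not cut, then $K_i\subset I_i$, because both intervals contain $y_i^*$.

If $i<i'$ are both cut, then $(i'-i)x_0$ is within $(2Q+1)w$ of a distance between two grid points. That distance belongs to $\mathcal L$, so (9) implies
$$i'-i\ge\kappa.\tag{16}$$

Suppose that $0$ is not cut. Then $F=\pi f$ belongs to $C^m(\mathbb R)$, and (d) gives $\|h_\theta*F\|_\infty\le CT^{-1}\|f\|_{C^m(J_0)}$. As $\|h_\theta\|_{L^1}\le1$, and likewise for $\theta'$, both terms in (15) are $O(\mathcal N/T)$.

Suppose that $\ell$ is not cut. For $y_{\ell-1}\in K_{\ell-1}$, the interval $y_{\ell-1}+X$ lies in $I_\ell$. On it, $\tilde F$ has $C^m$ norm at most $C\|\tilde f\|_{C^m(J_\ell)}$. Applying (d) to the integral in $y_\ell$ gives the same conclusion.

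Finally, suppose that $0$ and $\ell$ are both cut. By (16), $\ell\in\{\kappa,Q\}$. Since $Q<2\kappa$, no intermediate index is cut, and the intermediate indicators can be removed. The difference in (15) equals
$$\iint F(y)\,\big(h_\theta^{*\ell}-h_{\theta'}^{*\ell}\big)(y'-y)\,\tilde F(y')\,dy\,dy' .$$
If $\ell=\kappa<Q$, this is $O(\mathcal N/T)$ by (e). If $\ell=Q$, use (e) and integrate by parts once in each variable. The absolute value is at most
$$\|V\|_\infty\operatorname{TV}(F)\operatorname{TV}(\tilde F)+C\mathcal N/T\le CT^{-1/2}\mathcal N.\qquad∎$$

### 6.5. Proof of Theorem 3 and Corollary 1

For Theorem 3, it suffices to check (A3) and (A4) with the same $\kappa$.

In case (i), $\mathcal L=\{0\}\cup[\Delta,\infty)$ and $(\kappa-1)\eta<\Delta\le\kappa\eta$. So (A3) holds, and any $x_0$ slightly larger than $\eta$ satisfies (A4).

In case (ii), $\kappa\eta\ge\kappa d\Delta\ge k\Delta$, which gives (A3). For $1\le q<\kappa$ we have $qd<k$, so the interval $(qd\Delta',(qd+1)\Delta)$ is nonempty and disjoint from $\mathcal L$. Any $x_0$ slightly larger than $d\Delta'$ therefore satisfies (A4).

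For Corollary 1, condition (A4) holds for every $\kappa$. If $\eta=0$, take $0<x_0<\min(B,\Delta/\kappa)$. If $\Delta'=\Delta$, take $x_0\in(\eta,B)$ with $x_0/\Delta$ irrational. The constant $M_0$ does not depend on $\kappa$, and the exponent of $r_\kappa$ tends to $0$ as $\kappa\to\infty$. Theorem 2 gives the result. ∎
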